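# The price of variable selection in multi-stage learning: exact minimax exponents for dynamic treatment effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic treatment effects are estimated through a chain of regressions, each fitted to the output of the previous one. Suppose that every regression is $\beta$-smooth and depends on $q$ unknown covariates out of $p$. In a single regression, not knowing these covariates costs only a term of order $\sqrt{\log p/N}$. We show that in a long chain it costs a power of the sample size $N$, and we find that power. With $T$ exposures, $\log N\ll T\le N^{o(1)}$, and propensity scores at least $1/M$, the minimax error is $N^{-\beta/(2\beta+d)+o(1)}$, where $d$ is an explicit function of $T\log M/\log^2N$. The effective dimension $d$ rises continuously from $q$ to $2q-1$, while an oracle that knows the relevant covariates keeps dimension $q$. Before saturation, the price of selection grows exponentially in $\sqrt T$, with a constant that we determine. The upper bound uses no model for the propensity scores or the covariate dynamics. The lower bound holds in a Markov sequentially randomized trial with known assignment probabilities.

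## 1. Introduction

Longitudinal studies now record many covariates at many visits. Non-parametric adjustment for all of them is not feasible, so one usually assumes that each regression depends on a few. For a single regression this assumption is very effective. The error is of order $N^{-\beta/(2\beta+q)}+\sqrt{\log p/N}$, essentially the same as if the relevant covariates were known (Stone, 1982; Yang and Tokdar, 2015).

The effect of a treatment sequence requires several nested regressions, and each inherits the errors of those fitted before it. Sequentially doubly robust methods reduce this transmission (Luedtke et al., 2017; Rotnitzky et al., 2017; Bradic et al., 2024). Zhang and Bradic (2024) call the problem *multi-stage learning*. They combine doubly robust outcomes with deep neural networks, let $p$ grow, and impose sparsity and smoothness on the true regressions rather than on the covariate process. Their theorems cover two exposures, and they expect similar results for more. How do errors accumulate over many stages under such assumptions, and is sparsity still worth as much?

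We answer both questions. For $z>0$, let $k(z)$ be the positive root of

$$e^{kz}=2+e^{-k\lceil z\rceil},\qquad\text{and let}\qquad \Psi(z):=\int_0^z\frac{\beta\,dy}{(2\beta+q+y)^3\,k(y)}. \tag{1.1}$$

Define the *excess dimension*

$$z^*:=\max\Big\{z\in[0,q-1]:\ \Psi(z)\le \frac{T\log M}{\log^2N}\Big\}. \tag{1.2}$$

Theorem 4.3 shows that the minimax risk, both for the counterfactual mean and for the nested regressions, is

$$N^{-\beta/\{2\beta+q+(1+o(1))z^*\}}. \tag{1.3}$$

The single-stage exponent therefore survives exactly when $T=o(\log^2N)$. Once $T$ exceeds an explicit multiple of $\log^2N$, the problem is as hard as a regression on $2q-1$ covariates. The loss is due entirely to variable selection, and it occurs already when $p=2q-1$.

The mechanism is as follows. Two fits that select different covariates differ by a function of more than $q$ variables. On a set too small to be checked, this difference can be more than twice as large as anything the data reveal. Treatment can steer subjects into that set, which passes the larger error to the next regression. Overlap limits how quickly this can happen unobserved. We compute the resulting growth rate from above and from below.

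Growing horizons have mainly been studied in off-policy evaluation. Polynomial bounds are available under Bellman completeness, which requires the function class to be closed under conditional expectation (Wang, Qi and Wong, 2024). Hao et al. (2021) treat sparse linear transition models, and Zhao et al. (2026) give error bounds for sparse additive value functions. Without completeness, errors can grow geometrically, and realizability and coverage need not suffice for efficient learning (Wang, Foster and Kakade, 2021; Foster et al., 2022), even from whole trajectories (Jia et al., 2024). Those lower bounds concern specially built linear or finite classes. For policy learning with resets, Li (2026) balances an exponential cost within blocks of stages against amplification between blocks; a similar balance underlies our $\sqrt T$. To our knowledge, no earlier work determines the minimax exponent in the sparse smooth model, or shows that variable selection changes it.

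Several tools are borrowed. Selection by pairwise tests follows the minimum distance method (Devroye and Lugosi, 2001) and its versions for value functions (Xie and Jiang, 2021; van der Laan et al., 2026). Error propagation in $L_r$ norms appears in Munos (2007), and the stability of local averages in Gordon (1995). Lower bounds in which a deviation from the target treatment erases information appear in Hu and Wager (2023) and Jia et al. (2024). The new ingredients are a selection rule that attains the best possible growth factor per stage, a matching converse, and a sharp inequality for differences of sparse functions.

### 1.1 Organization

Section 2 describes the model. Section 3 gives two general results on error propagation. Section 4 applies them to sparse smooth regressions, and Section 5 discusses their limits. All proofs are in the Supplement.

### 1.2 Notation

For a function on $[0,1]^p$, $\|g\|_\infty$ is its supremum norm and $\int g$ is its Lebesgue integral. The Hölder norm $\|g\|_{(\beta)}$ is the maximum of the supremum norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the Hölder constants, with exponent $\beta+1-\lceil\beta\rceil$, of those of top order. Let $\mathcal H(Q)$ be the set of $f:[0,1]^p\to[0,1]$ that depend only on $x_Q$ and have $\|f\|_{(\beta)}\le1$.

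Put $\gamma:=\beta/(2\beta+q)$ and $b:=\beta\wedge1$. We write $a_N\ll b_N$ for $a_N=o(b_N)$. The parameters $\beta>0$, $q\ge2$, $M>1$ and $c_0\in(0,1-1/M]$ are fixed, and positive constants $c,C$ may depend on them.

## 2. Multi-stage learning with many exposures

We observe $N=2n$ independent copies of $Z=(X_1,A_1,\dots,X_T,A_T,Y)$. Here $A_t\in\{0,1\}$ is a treatment and $Y\in[0,1]$ is the outcome. The vector $X_t\in[0,1]^p$ contains the covariates available at exposure $t$, which may include earlier ones. With the history $H_t:=(X_1,A_1,\dots,A_{t-1},X_t)$, define

$$\mu_{T+1}:=Y,\qquad \mu_t:=E(\mu_{t+1}\mid H_t,A_t=1),\qquad \theta:=E(\mu_1).$$

Under consistency and sequential ignorability, $\theta=E\{Y(1,\dots,1)\}$ (Robins, 1986). A dynamic treatment effect is a difference of two such means.

**Assumption 1 (Overlap).** $P(A_t=1\mid H_t)\ge1/M$ almost surely, for every $t$.

**Assumption 2 (Coverage).** $P(X_{t,I}\in B)\ge c_0\,\mathrm{Leb}(B)$ for every $t$, every set $I$ of at most $2q$ coordinates, and every Borel set $B\subseteq[0,1]^I$.

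**Assumption 3 (Sparsity and smoothness).** For every $t\le T$, $\mu_t=f^0_t(X_t)$ almost surely, where $f_t^0\in\mathcal H(Q_t)$ for an unknown set $Q_t$ of size $q$.

Assumption 3 extends the sparse smoothness condition of Zhang and Bradic (2024) to $T$ exposures, in its exactly sparse form. We impose it for all past treatment histories. Some such pooling is necessary, since the fraction of subjects who follow the whole path can be $M^{-T}$.

Assumption 2 cannot simply be dropped either. Let the treatments be independent Bernoulli$(1/M)$, let $X_{t,1}=\prod_{s<t}A_s$, and let $Y=\theta\prod_{s\le T}A_s$. Then $\mu_t=\theta X_{t,1}$, but the sample is asymptotically uninformative when $T\gg\log N$.

We assume no Markov property, and no smoothness or sparsity of the propensity scores or transitions. Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3, and define

$$R_\theta:=\inf_{\hat\theta}\sup_{P\in\mathcal P}E|\hat\theta-\theta|,\qquad R_\mu:=\inf_{\hat f}\sup_{P\in\mathcal P}E\max_{t\le T}\|\hat f_t-f^0_t\|_\infty .$$

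## 3. Error propagation across stages

### 3.1 Construction of the selection rule

A *candidate* is a sequence $f=(f_1,\dots,f_T)$ of functions from $[0,1]^p$ to $[0,1]$. We always read $f_{T+1}(X_{T+1})$ as $Y$, so the difference $g$ of two candidates has $g_{T+1}=0$.

Let $\mathcal C$ be a finite set of candidates, fitted by any method. Let $E_n$ be the average over $n$ observations independent of $\mathcal C$. Write

$$\|g_t\|_{n,r}:=\{E_n|g_t(X_t)|^r\}^{1/r},\qquad \nu:=\log(6TN^2|\mathcal C|^2).$$

**Algorithm 1 (Selection by power-weighted residuals).**

1. For each $t$, each nonzero difference $g_t=f_t-f'_t$ with $f,f'\in\mathcal C$, and each $r\in\{2,\dots,N\}$, form
$$w:=\mathrm{sign}(g_t)\,\big|g_t/\|g_t\|_\infty\big|^{r-1},\qquad V:=E_n\{A_t|w(X_t)|\}.$$
2. Give each $f\in\mathcal C$ the score
$$S(f):=0\vee\max_{(t,w):\,V>0}\left[\frac{\big|E_n[A_tw(X_t)\{f_{t+1}(X_{t+1})-f_t(X_t)\}]\big|}{V}-\sqrt{\frac{\nu}{nV}}\right].$$
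3. Return a candidate $\hat f$ with the smallest score.

The rule uses neither the propensity scores nor $M$.

### 3.2 An upper bound and its converse

**Theorem 3.1.** Let Assumption 1 hold, and suppose that some $f^*\in\mathcal C$ satisfies $|f^*_t(X_t)-\mu_t|\le\rho$ almost surely for all $t$. Put $g:=\hat f-f^*$. When $g_t\neq0$, define

$$m_{t,r}:=E\big|g_t(X_t)/\|g_t\|_\infty\big|^r,\qquad \zeta:=\sqrt{M\nu/(n\,m_{t,r})},$$

where the expectation holds $g$ fixed. With probability at least $1-1/N$, for all such $t$ and all $r\in\{2,\dots,N\}$ with $\zeta\le1/8$,

$$(m_{t,r}/2)^{1/r}\|g_t\|_\infty\le\|g_t\|_{n,r}\le M^{1/r}(1+6\zeta)\big(\|g_{t+1}\|_{n,r}+4\rho+3\zeta\big). \tag{3.1}$$

For the converse, let $\Omega:=\{x:x_1\le1/2\}$. Fix a smooth function $\psi$ of $x_1$, with values in $[1/4,3/4]$ and $\|\psi\|_{(\beta)}\le3/4$, such that $\psi=1/2$ on $\Omega$ and $\psi=1/2\pm c_1$ on the slabs

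$$E_+:=\{0.9\le x_1\le1\},\qquad E_-:=\{0.6\le x_1\le0.7\}.$$

Such a function exists for a small constant $c_1>0$.

**Theorem 3.2.** Let $T\ge2$. For $\omega\in\{0,1\}$ and $t\le T$, let $v_t^\omega$ be continuous, vanish outside $\Omega$, and satisfy $\|v^\omega_t\|_\infty\le c_1/(4T)$. Put $g_t:=v^1_t-v^0_t$, $a_t:=\|g_t\|_\infty$ and $a_{T+1}:=0$. Suppose that $g_t$ attains both $a_t$ and $-a_t$ for $t\ge2$.

Then there are Markov laws $P^0,P^1$, with treatments assigned by independent Bernoulli$(1/M)$ draws, that satisfy Assumption 2 and have nested regressions

$$\psi+(1-1/T)^{T+1-t}\,v^\omega_t. \tag{3.2}$$

Their Kullback–Leibler divergence satisfies

$$\mathrm{KL}(P^0,P^1)\le CT\sum_{1\le t<t'\le T+1}M^{-(t'-t)}\,a_t^2\,\mathrm{Leb}(|g_t|>a_{t'}). \tag{3.3}$$

**Remark 1 (Why the two bounds meet).** If $a_{t'}\ge a_tM^{-(t'-t)/r}$, Markov's inequality bounds the summand in (3.3) by $a_t^2\int|g_t/a_t|^r$. Both theorems are thus governed by

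$$N\|g\|_\infty^2\int\big|g/\|g\|_\infty\big|^r. \tag{3.4}$$

If (3.4) is large for every possible error $g$, errors grow by at most about $M^{1/r}$ per stage. If it is small for some $g$, they can grow at that speed without being detected.

## 4. Dynamic treatment effect estimation under sparsity

### 4.1 The estimator

For a sequence $\mathbf Q'=(Q'_1,\dots,Q'_T)$ of sets of size $q$, let $\mathcal F(\mathbf Q')$ be the set of candidates with $f_t\in\mathcal H(Q'_t)$ for all $t$ and $\mathrm{range}(f_t)\subseteq\mathrm{range}(f_{t+1})$ for $t<T$. This set is compact in the supremum norm.

**Algorithm 2 (Sparse multi-stage estimator).**

1. Split the sample into halves. For each $\mathbf Q'$ and $t$, partition the coordinates $Q'_t$ into cubes of side $1/\lceil N^{1/(2\beta+q)}\rceil$.
2. On the first half, average $f_{t+1}(X_{t+1})-f_t(X_t)$ over the subjects with $A_t=1$ in each cube. Let $\hat f^{\mathbf Q'}\in\mathcal F(\mathbf Q')$ minimize the largest absolute average over all stages and nonempty cubes.
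3. Apply Algorithm 1 to $\mathcal C=\{\hat f^{\mathbf Q'}\}_{\mathbf Q'}$ on the second half. Return $\hat f$ and $\hat\theta:=N^{-1}\sum_{i\le N}\hat f_1(X_{1i})$.

### 4.2 Theoretical properties

**Assumption 4 (Growth).** As $N\to\infty$, $T\gg\log N$, $\log T\ll\log N$, $p\ge2q-1$ and $\log p\le(\log N)^{O(1)}$.

In particular, $p$ may be any power of $N$. We first describe the oracle that knows the true sets $\mathbf Q$.

**Lemma 4.1.** Under Assumptions 1–4, for large $N$ and with probability at least $1-1/N$,

$$\max_t\|\hat f^{\mathbf Q}_t-f^0_t\|_\infty\le CT^{\beta\vee1}N^{-\gamma}\sqrt{\log N}.$$

The next lemma evaluates the worst case of the integral in (3.4). It is the source of equation (1.1).

**Lemma 4.2.** There is a constant $C_1\ge 1$ such that the following hold for $z>0$ and $0<h\le1/4$.

(a) Let $g=f-f'$ with $f\in\mathcal H(Q)$, $f'\in\mathcal H(Q')$ and $|Q|=|Q'|=q$. Let $r\ge2$ and $\|g\|_\infty\ge(C_1r)^{\beta/b}h^\beta$. If $|Q\setminus Q'|\le z$ or $r\le\log(1/h)/k(z)$, then

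$$\int\big|g/\|g\|_\infty\big|^r\ge h^{q+z}/4 .$$

(b) Let $z\le q-1$, $p\ge 2q-1$ and $r=\log(1/h)/k(z)$. There are smooth functions $U^0,U^1$ that vanish outside $\Omega$, each depending on $q$ coordinates including the first, with $\|U^\omega\|_\infty\le1$ and $\|U^\omega\|_{(\beta)}\le Ch^{-\beta}$. Their difference $U:=U^1-U^0$ has range $[-1,1]$ and satisfies

$$\int|U|^r\le8h^{q+z}.$$

**Theorem 4.3.** Under Assumption 4, with $z^*$ defined by (1.1)–(1.2), each of $R_\theta$ and $R_\mu$ equals

$$N^{-\beta/\{2\beta+q+(1+o(1))z^*\}}.$$

Algorithm 2 attains these rates. The lower bounds hold over Markov laws with known propensity scores equal to $1/M$.

**Remark 2 (Reading the formula).** Define

$$h(z):=N^{-1/(2\beta+q+z)},\qquad D(z):=h(z)^\beta,\qquad r(z):=\frac{\log\{1/h(z)\}}{k(z)}. \tag{4.1}$$

Then $ND(z)^2h(z)^{q+z}=1$, so Lemma 4.2 identifies $r(z)$ as the critical power in (3.4) for errors of size $D(z)$. The logarithm of the error grows by $\log M/r(z)$ per stage. Reaching size $D(z)$ therefore requires $T\log M=\int_0^z r\,d\log D=\Psi(z)\log^2N$.

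**Remark 3 (Double robustness and neural networks).** The lower bound applies to nested doubly robust networks of any architecture, even when they are given the true propensity scores. The upper bound does not estimate those scores. In this regime, overlap enters the minimax exponent, but knowledge of the treatment mechanism does not.

**Remark 4 (Contrasts).** In our lower bound, the nested regressions for the never-treated path are constant and agree under the two laws. For $M\ge2$, Theorem 4.3 thus also gives the minimax rate for $E\{Y(1,\dots,1)-Y(0,\dots,0)\}$ when the assumptions hold for both paths.

The increase to $2q-1$ requires neither singular covariate distributions nor active sets that change over time.

**Theorem 4.4.** There are constants $C_2,C_3$ with the following property. Restrict $\mathcal P$ to laws under which every $X_t$ has a density between $c_0$ and $C_2$, and $Q_1=\dots=Q_T$ is either $\{1,\dots,q\}$ or $\{1,q+1,\dots,2q-1\}$. If Assumption 4 holds and $T\ge C_3\log^2N$, both minimax risks equal $N^{-\beta/(2\beta+2q-1)+o(1)}$.

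By Lemma 4.1, revealing which of these two sets is active restores dimension $q$.

### 4.3 Examples

From (1.1),

$$\log2<zk(z)\le\log(1+\sqrt2),\qquad zk(z)\to\log2\ \text{ as }z\downarrow0. \tag{4.2}$$

**Example 1 (Moderately many exposures).** If $\log N\ll T\ll\log^2N$, then $z^*\to0$ and both risks equal

$$N^{-\gamma}\exp\Big\{(1+o(1))\sqrt{2\gamma\,(\log2)\,T\log M}\Big\}.$$

The oracle pays only a power of $T$, while products of inverse propensity scores can be as large as $M^T$. The true price of selection lies strictly between these.

**Example 2 (Saturation).** Integrating the bound $1/k(y)\le y/\log2$ shows that $z^*=q-1$ whenever

$$T\log M\ge\frac{\beta(q-1)^2}{2(\log2)(2\beta+q)(2\beta+2q-1)^2}\,\log^2N .$$

For $\beta=2$ and $q=5$, the oracle error is at most $N^{-2/9+o(1)}$, while the minimax error is $N^{-2/13+o(1)}$.

## 5. Discussion

Sparse multi-stage learning remains possible at a polynomial rate even when nobody in the sample follows the treatment path of interest. However, adaptation to unknown covariates, which is almost free in one stage, can nearly double the effective dimension over many stages.

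The results have three limits. First, Algorithm 2 uses $\beta$ and $q$ and searches over $\binom pq^T$ sequences, so it establishes the statistical limit without being computationally efficient. Second, the exact curve (1.2) is proved under a lower bound on covariate densities alone; with an upper bound as well, we prove saturation but do not determine the intermediate curve. Third, horizons that grow as a power of $N$ are not covered.

---

# Supplement

## A. Proof of the results in Section 3

### A.1 Auxiliary lemma

**Lemma S.1.** Let $T\ge2$. Let $v^\omega_t$ vanish outside $\Omega$ and satisfy $\|v_t^\omega\|_\infty\le c_1/(4T)$. Put $v^\omega_{T+1}:=0$ and $g_t:=v_t^1-v_t^0$. For any Markov kernels $K_t$ on $\Omega$, there are Markov laws $P^0,P^1$ with Bernoulli$(1/M)$ treatments that satisfy Assumption 2, have nested regressions (3.2), and obey

$$\mathrm{KL}(P^0,P^1)\le CT\sum_{t\le T}E^0\big[A_t\mathbb 1_\Omega(X_t)(g_t-K_tg_{t+1})^2(X_t)\big]. \tag{A.1}$$

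Moreover, $|\theta(P^1)-\theta(P^0)|\ge\frac14|\int g_1|$.

### A.2 Proof of the auxiliary lemma

*Proof of Lemma S.1.* Put $\lambda:=1/T$ and, on $\Omega$,

$$e^\omega_t:=\frac{(1-\lambda)^{T+1-t}}{\lambda c_1}\,(v^\omega_t-K_tv^\omega_{t+1})\in[-\tfrac12,\tfrac12].$$

Let $X_1$ be uniform, and draw each $A_t$ independently of the past. Given $X_t=x$, generate $X_{t+1}$ as follows.

- If $A_t=0$, draw it uniformly on $[0,1]^p$.
- If $A_t=1$ and $x\notin\Omega$, set it equal to $x$.
- If $A_t=1$ and $x\in\Omega$, draw it from $K_t(x,\cdot)$ with probability $1-\lambda$, and uniformly on $E_\pm$ with probability $\lambda\{1\pm e^\omega_t(x)\}/2$.

Set $Y:=\psi(X_{T+1})$. The first rule gives Assumption 2, since $c_0\le1-1/M$.

For $x\in\Omega$ and $A_t=1$, the conditional mean of the stage $t+1$ function in (3.2) is

$$\tfrac12+(1-\lambda)^{T+1-t}K_tv^\omega_{t+1}(x)+\lambda c_1e^\omega_t(x)=\psi(x)+(1-\lambda)^{T+1-t}v_t^\omega(x).$$

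For $x\notin\Omega$ it is $\psi(x)$. Backward induction proves (3.2). The claim about $\theta$ follows from $(1-1/T)^T\ge1/4$.

The laws differ only in the choice between $E_+$ and $E_-$. The divergence of that step is at most $2\lambda(e^1_t-e^0_t)^2$. The chain rule and data processing give (A.1). ∎

### A.3 Proof of the main results

*Proof of Theorem 3.1.* Condition on $\mathcal C$. Algorithm 1 uses at most $TN|\mathcal C|^2$ weights. Fix one of them.

Given the values of $(H_t,A_t)$ for all subjects, the variables $A_tw(X_t)(\mu_{t+1}-\mu_t)$ are independent and centered. They lie in intervals of length $A_t|w(X_t)|\le1$. By Hoeffding's inequality, except with probability $2e^{-\nu}$,

$$\big|E_n\{A_tw(X_t)(\mu_{t+1}-\mu_t)\}\big|\le\sqrt{\nu V/n}. \tag{A.2}$$

Let $\xi:=|w(X_t)|^{r/(r-1)}\in[0,1]$. By Bernstein's inequality, each $\xi'\in\{\xi,A_t\xi\}$ satisfies, except with probability $2e^{-\nu}$,

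$$|E_n\xi'-E\xi'|\le\sqrt{2\nu E\xi'/n}+\nu/n. \tag{A.3}$$

All these bounds hold together with probability at least $1-1/N$. On this event, (A.2) gives $S(\hat f)\le S(f^*)\le2\rho$.

Now take the weight built from $g_t=\hat f_t-f^*_t$ and $r$. Then $E\xi=m_{t,r}$, and overlap gives $E(A_t\xi)\ge m_{t,r}/M$. Both relative errors in (A.3) are therefore at most $\sqrt2\zeta+\zeta^2\le2\zeta$. This proves the first inequality in (3.1), and also

$$E_n\xi\le M(1+6\zeta)E_n(A_t\xi),\qquad V\ge E_n(A_t\xi)\ge\frac{3m_{t,r}}{4M}. \tag{A.4}$$

Subtracting the residual bounds for $\hat f$ and $f^*$ gives

$$E_n\big[A_tw(X_t)\{g_t(X_t)-g_{t+1}(X_{t+1})\}\big]\le V\big(4\rho+2\sqrt{\nu/(nV)}\big)\le V(4\rho+3\zeta).$$

Multiply by $\|g_t\|_\infty^{r-1}$ and apply Hölder's inequality:

$$\begin{aligned}E_n(A_t|g_t|^r)&\le E_n\big\{A_t|g_t|^{r-1}(|g_{t+1}|+4\rho+3\zeta)\big\}\\&\le\{E_n(A_t|g_t|^r)\}^{1-1/r}\big(\|g_{t+1}\|_{n,r}+4\rho+3\zeta\big).\end{aligned}$$

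Together with the first bound in (A.4), this proves the second inequality in (3.1). ∎

*Proof of Theorem 3.2.* For each $t$, fix a segment in $\Omega$ from a minimizer to a maximizer of $g_{t+1}$. Let $K_t$ send $x$ to the first point of this segment at which $g_{t+1}$ equals $g_t(x)$ truncated to $[-a_{t+1},a_{t+1}]$. The position of this point is monotone in $g_t(x)$, so the map is measurable. Apply Lemma S.1 with these kernels. Then

$$|g_t-K_tg_{t+1}|=(|g_t|-a_{t+1})_+,$$

and $|g_t(X_t)|$ does not increase along a run of treated stages.

Consider the term for stage $t'-1$ in (A.1), and split it according to the first stage $t$ of the current run. The event that this run starts at $t$ and includes $t'-1$ has probability at most $M^{-(t'-t)}$. Given that event, $X_t$ is uniform, and the integrand is at most $a_t^2\mathbb 1\{|g_t(X_t)|>a_{t'}\}$. Summing gives (3.3). ∎

## B. Proof of the results in Section 4

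### B.1 Auxiliary lemmas

**Lemma S.2.** Let $g$ be the difference of functions in $\mathcal H(Q)$ and $\mathcal H(Q')$, with $|Q|=|Q'|=q$. The oscillation of $g$ on a cube of side $h$ in the coordinates $Q\cup Q'$ is at most $C_1\|g\|_\infty^{1-b/\beta}h^b$.

Put $\Lambda:=\sqrt T\wedge\log N$. For an integer $G\ge4$, let $z_j:=jz^*/G$. Using (4.1), write

$$h_j:=h(z_j),\qquad D_j:=D(z_j),\qquad \Delta_j:=\log(D_{j+1}/D_j)\qquad(j\ge-1),$$

and $r_j:=r(z_j)$ for $j\ge1$. Let $\nu$ be the value used in Algorithm 2.

**Lemma S.3.** Under Assumption 4, the following hold with constants independent of $G$.

(i) $z^*\log N\asymp\Lambda$. Each of $\log T$, $\log\nu$ and $(\log N)/\Lambda$ is $o(\Lambda)$.

(ii) For $j\le2G+1$, $\Delta_j\asymp\Lambda/G$ and $r_j\asymp j\Lambda/G$.

(iii) For $1\le J\le2G$ and $i\in\{-2,1\}$,
$$\sum_{j=1}^Jr_j\Delta_{j+i}=\Psi(z_J)\log^2N+O(\Lambda^2/G).$$

(iv) If $0<\epsilon\le1/4$, $z\ge0$ and $|z-z^*|\ge\epsilon z^*$, then $|\Psi(z)-\Psi(z^*)|\log^2N\ge c\epsilon\Lambda^2$.

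### B.2 Proof of the auxiliary lemmas

*Proof of Lemma S.2.* For $\beta\le1$, this follows from the Hölder condition. For $\beta>1$, it is a Landau–Kolmogorov inequality. Let $D:=\|g\|_\infty\in(0,1]$, and take a cube of side $D^{1/\beta}$ in the domain that contains a given point $x$. On this cube, the Taylor polynomial of $g$ at $x$ is within $CD$ of $g$, and is therefore bounded by $CD$. Equivalence of norms on polynomials of fixed degree gives $|\nabla g(x)|\le CD^{1-1/\beta}$. ∎

*Proof of Lemma S.3.* By (4.2), the integrand of $\Psi$ is of order $y$ on bounded intervals. This gives $z^*\log N\asymp\Lambda$ and part (iv). The rest of (i) follows from $\nu\le\log(6TN^2)+2qT\log p$ and $\Lambda^2\gg\log N$. Part (ii) follows from (4.1) and (4.2).

For (iii), direct calculation gives

$$r_j\Delta_{j+i}=\{1+O(1/G)\}\,\frac{z^*}{G}\,\frac{\beta\log^2N}{(2\beta+q+z_j)^3k(z_j)}.$$

By (1.1), $1/k$ is nondecreasing. It is $O(z^*)$ on $[0,2z^*]$, so the integrand of $\Psi$ has total variation $O(z^*)$ there. The Riemann sum thus differs from $\Psi(z_J)$ by $O(z^{*2}/G)$. ∎

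### B.3 Proof of the main results

*Proof of Lemma 4.1.* For $t<T$, $f^0_t(X_t)$ lies almost surely in the interval $\mathrm{range}(f^0_{t+1})$. By coverage and continuity, so does every value of $f^0_t$. Hence $f^0\in\mathcal F(\mathbf Q)$.

Let $h$ be the side of the cubes. Each cube has probability at least $c_0h^q/M$ of containing a given subject with $A_t=1$. Apply the Chernoff bound to the counts and, conditionally on $(H_t,A_t)$, Hoeffding's inequality to the residuals. With probability at least $1-1/N$, every cube at every stage contains at least $cNh^q$ treated subjects, and every average residual of $f^0$ is at most $\delta:=CN^{-\gamma}\sqrt{\log N}$ in absolute value. The same bound then holds for $\hat f^{\mathbf Q}$.

Put $g:=\hat f^{\mathbf Q}-f^0$ and $D:=\max_t\|g_t\|_\infty$. Comparing $g_t(x)$ with its average over the cube containing $x$, and using Lemma S.2, gives

$$\|g_t\|_\infty\le\|g_{t+1}\|_\infty+2\delta+C_1D^{1-b/\beta}h^b.$$

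Thus $D\le2T\delta+C_1TD^{1-b/\beta}h^b$, and so $D\le\max\{4T\delta,(2C_1T)^{\beta/b}h^\beta\}$. ∎

*Proof of Lemma 4.2.* (a) Put $s:=|Q\setminus Q'|$ and $D:=\|g\|_\infty$. Write $(y_0,y_1,y_2)$ for the coordinates in $Q\cap Q'$, $Q\setminus Q'$ and $Q'\setminus Q$. By Lemma S.2, $|g|\ge(1-1/r)D$ on a cube of side $h$ in these $q+s$ coordinates. Since $(1-1/r)^r\ge1/4$, we get $\int|g/D|^r\ge h^{q+s}/4$. This settles the case $s\le z$.

Otherwise $s\ge\lceil z\rceil$ and $r\le\log(1/h)/k$, where $k:=k(z)$. Because $g=f(y_0,y_1)-f'(y_0,y_2)$,

$$g(y_0,y_1,y_2)=g(y_0,y_1,y_2')+g(y_0,y_1',y_2)-g(y_0,y_1',y_2').$$

Take $(y_0,y_1,y_2)$ uniform on the small cube, and take $(y'_1,y'_2)$ independently uniform on $[0,1]^{2s}$. The three points on the right have densities at most $h^{-q}$, $h^{-q}$ and $h^{s-q}$. Minkowski's inequality gives

$$(1-1/r)D\le h^{-q/r}(2+h^{s/r})\Big(\int|g|^r\Big)^{1/r}.$$

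Finally, $(2+h^{s/r})^r\le(2+e^{-k\lceil z\rceil})^r=e^{kzr}\le h^{-z}$, which proves (a).

(b) Put $s:=\lceil z\rceil\le q-1$, $k:=k(z)$ and $\alpha:=e^{-ks}$. Split the first $q+s$ coordinates into blocks $y_0,y_1,y_2$ of sizes $q-s,s,s$. Let $\phi\ge0$ be smooth, supported in $[0,1]$, and have maximum 1. Define

$$B(y):=\prod_{i\le s}\phi(y_i/h),\qquad B_0(y_0):=\{\phi(x_1/h)-\phi(x_1/h-1)\}\prod_{i=2}^{q-s}\phi(x_i/h), \tag{B.1}$$

$$U^1:=B_0(y_0)\frac{(1+\alpha)B(y_1)-\alpha}{2+\alpha},\qquad U^0:=-B_0(y_0)\frac{(1+\alpha)B(y_2)}{2+\alpha}.$$

The support and norm bounds are immediate, and $U$ has range $[-1,1]$. If one of $B(y_1),B(y_2)$ vanishes, then $|U|\le1/(2+\alpha)$. If both vanish, then $|U|\le\alpha/(2+\alpha)$. Since $\alpha^r=h^s$ and $(2+\alpha)^{-r}=h^z$,

$$\int|U|^r\le2h^{q-s}\big(h^{2s}+2h^sh^z+h^sh^z\big)\le8h^{q+z}.\qquad∎$$

*Proof of Theorem 4.3.* Fix $\epsilon\in(0,1/4)$. Choose $G\ge3/\epsilon$ so large that the error in Lemma S.3(iii) is less than half the bound in Lemma S.3(iv). From now on, constants may depend on $\epsilon$ and $G$, and $N$ is large. We show that both risks lie between $cD\{(1-2\epsilon)z^*\}$ and $CD\{(1+2\epsilon)z^*\}$. This suffices because $z^*\log N\to\infty$.

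**Step 1: the growth bound.** Work on the events of Lemma 4.1 and Theorem 3.1, with $f^*=\hat f^{\mathbf Q}$ and $\rho=e^{o(\Lambda)}D_0$. Put $g:=\hat f-f^*$. Fix $1\le j\le2G$ and $r:=\lfloor r_j\rfloor\asymp\Lambda$.

Suppose that $\|g_t\|_\infty\ge D_{j+1}$. Since $D_{j+1}\ge e^{c\Lambda}h_j^\beta$, Lemma 4.2(a) applies with $(z,h)=(z_j,h_j)$. Together with Assumption 2, it gives

$$m_{t,r}\ge\frac{c_0}{4}h_j^{q+z_j}=\frac{c_0}{4ND_j^2},\qquad\text{so}\qquad \zeta\le C\sqrt\nu\,D_j=e^{o(\Lambda)}D_j .$$

Also $(m_{t,r}/2)^{1/r}\ge e^{-C(\log N)/r}=e^{-o(\Lambda)}$. The first inequality in (3.1) now yields

$$\|g_t\|_\infty\le e^{o(\Lambda)}\|g_t\|_{n,r},\qquad 4\rho+3\zeta\le e^{-c\Lambda}\|g_t\|_{n,r}.$$

As $e^{-c\Lambda}\ll1/T$, the second inequality in (3.1) gives

$$\|g_t\|_{n,r}\le M^{1/r}(1+1/T)\|g_{t+1}\|_{n,r}.$$

Consequently, if $t<t'\le T+1$ and the supremum norm of $g$ is at least $D_{j+1}$ at stages $t,\dots,t'-1$, then

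$$\|g_t\|_\infty\le e^{o(\Lambda)}M^{(t'-t)/r}\|g_{t'}\|_\infty. \tag{B.2}$$

All remainder terms here are deterministic and uniform over $\mathcal P$. Let $J:=\lceil(1+\epsilon)G\rceil+2\le 2G$. Steps 2 and 3 show that $\max_t\|g_t\|_\infty\le D_J$.

**Step 2: the upper bound when $z^*<q-1$.** In this case $T\log M=\Psi(z^*)\log^2N$. Suppose that $\|g_{t_0}\|_\infty\ge D_J$ for some $t_0$. For $2\le j\le J$, let $t_j$ be the first $t>t_0$ with $\|g_t\|_\infty<D_j$. Then $t_0<t_J\le\dots\le t_2\le T+1$.

For $1\le j\le J-2$, apply (B.2) with $t=t_{j+2}-1$ and $t'=t_{j+1}$. This gives

$$(t_{j+1}-t_{j+2}+1)\log M\ge\lfloor r_j\rfloor\{\Delta_{j+1}-o(\Lambda)\}.$$

Sum over $j$. Since $z_{J-2}\ge(1+\epsilon)z^*$, Lemma S.3 and the choice of $G$ give

$$(T+J)\log M\ge\Psi(z^*)\log^2N+c\Lambda^2=T\log M+c\Lambda^2.$$

This is impossible for large $N$.

**Step 3: the upper bound when $z^*=q-1$.** Let $\hat{\mathbf Q}$ index the selected candidate. Let $t^*$ be the last stage with $\hat Q_t\cap Q_t=\emptyset$, or zero if there is none.

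For $t>t^*$, we have $|Q_t\setminus\hat Q_t|\le q-1=z_G$. The first alternative in Lemma 4.2(a) then allows Step 1 to be repeated with $j=G$ and $r=T$, because $\log T=o(\Lambda)$. Apply (B.2) up to the first subsequent stage at which the norm is below $D_{G+1}$. Since $M^{(t'-t)/T}\le M$, we obtain

$$\|g_t\|_\infty\le e^{o(\Lambda)}D_{G+1}\qquad(t>t^*).$$

If $t^*\ge1$, one step of (B.2) with $r=\lfloor r_G\rfloor$ extends this bound to $t^*$. At that stage, $\hat f_{t^*}$ and $f^*_{t^*}$ depend on disjoint coordinates, so every pair of values from their ranges occurs at a common point. Both candidates have nested ranges. Hence $\|g_t\|_\infty\le\|g_{t^*}\|_\infty$ for all $t<t^*$, and $\max_t\|g_t\|_\infty\le D_{G+2}\le D_J$.

In either case,

$$E\max_t\|\hat f_t-f^0_t\|_\infty\le D_J+\rho+2/N\le CD\{(1+2\epsilon)z^*\}.$$

The expected error of $\hat\theta$ exceeds this by at most $N^{-1/2}$.

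**Step 4: construction for the lower bound.** Now let $J:=\lfloor(1-\epsilon)G\rfloor-1$ and $\ell:=\lceil\log N/\log M\rceil=o(\Lambda^2)$. Let $\chi$ be smooth and nonincreasing, equal to 1 on $[0,1/4]$ and to 0 on $[1/2,1]$.

For $1\le j\le J+1$, let $U^0_j,U^1_j$ be given by Lemma 4.2(b) with $(z,h)=(z_j,h_j)$. Let $U^0_0:=0$, and let $U^1_0$ be the function $B_0$ in (B.1) with $s=0$ and $h=h_0$. Write $U_j:=U_j^1-U_j^0$. Then

$$\int|U_j|^{r_j}\le\frac{8}{ND_j^2}\quad(j\ge1),\qquad \mathrm{Leb}(U_0\ne0)\le\frac{2}{ND_0^2}. \tag{B.3}$$

Define $v^\omega_t$ in order of time.

- *Stage 1.* Set $v^0_1:=0$ and $v_1^1:=D_J\,\chi(x_1)$.
- *Phases $j=J,J-1,\dots,0$.* Set $v^\omega_t:=a_tU^\omega_{j+1}$. The amplitude $a_t$ equals $D_j$ for the first $\ell$ stages of the phase. It is then multiplied by $M^{-1/r_{j+1}}$ at each stage, for as long as the result exceeds $D_{j-1}$.
- *Final phase.* At all remaining stages, set $v^\omega_t:=D_{-1}U^\omega_0$.

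The number of stages before the final phase is at most

$$1+(J+1)\ell+\frac1{\log M}\sum_{j=1}^{J+1}r_j\Delta_{j-2}\le\frac{\Psi(z^*)\log^2N}{\log M}-c\Lambda^2\le T-\ell.$$

Here we used Lemma S.3 and $z_{J+1}\le(1-\epsilon)z^*$. The final phase therefore has at least $\ell$ stages.

All amplitudes are at most $N^{-c}\ll1/T$, and all Hölder norms $\|v_t^\omega\|_{(\beta)}$ are at most $e^{-c\Lambda}$. Each $v_t^\omega$ depends on a set of $q$ coordinates that contains the first. Theorem 3.2 thus yields two laws in $\mathcal P$.

**Step 5: the two laws are indistinguishable.** We bound each summand of (3.3).

- If $t'-t>\ell$, it is at most $a_t^2/N$.
- If $t=1$ and $t'-t\le\ell$, it is zero, since $a_{t'}=a_1$.
- If $t$ is in phase $j\ge0$ and $t'-t\le\ell$, then $t'$ lies in the same phase or among the first $\ell$ stages of the next. Hence $a_{t'}\ge a_tM^{-(t'-t)/r_{j+1}}$. By Markov's inequality and (B.3), the summand is at most $8D_j^2/(ND_{j+1}^2)$.
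- If $t$ is in the final phase, it is at most $2D_{-1}^2/(ND_0^2)$, by (B.3).

Every summand is therefore at most $e^{-c\Lambda}/N$, and

$$N\,\mathrm{KL}(P^0,P^1)\le CT^3e^{-c\Lambda}\to0.$$

The two values of $\theta$ differ by at least $cD_J$, as do the two first-stage regressions in supremum norm. By Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2), the minimax risk is at least a constant times the separation whenever the divergence between the sample laws is bounded. Both risks are thus at least $cD_J\ge cD\{(1-2\epsilon)z^*\}$. ∎

*Proof of Theorem 4.4.* The upper bound follows from Theorem 4.3. For the lower bound, put $d:=2q-1$, $h:=N^{-1/(2\beta+d)}$ and $\eta:=M^{-1/(2d)}$. On $[0,1]$, define

$$L(y):=\frac{\log\{(1+h)/(y+h)\}}{\log(1+1/h)}.$$

This function decreases from 1 to 0, and its $i$th derivative is $O(h^{-i})$. Also $L(y)\ge c/\log N$ for $y\le1/4$, and $L(\eta y)-L(y)\ge c/\log N$ for $y\ge h$. With $\chi$ as in Step 4, let

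$$U^1:=\chi(x_1)L(x_1)\sum_{i=2}^qL(x_i),\qquad U^0:=-\chi(x_1)L(x_1)\sum_{i=q+1}^dL(x_i),\qquad U:=U^1-U^0.$$

Let $\Gamma$ multiply the first $d$ coordinates by $\eta$. Outside the set $F:=\{x:\max_{i\le d}x_i<h\}$, we have $U(\Gamma x)\ge(1+\kappa)U(x)$, where $\kappa:=c/\log N$ for a small $c$. On $\Omega\setminus F$, choose $K_t(x,\cdot)$ as a mixture of the point masses at $x$ and $\Gamma x$ such that $K_tU=(1+\kappa)U$. On $F$, let $K_t$ leave $x$ fixed. Apply Lemma S.1 with

$$v^\omega_t:=a_tU^\omega,\qquad a_t:=T^{-2}h^\beta(1+\kappa)^{1-t}.$$

The Hölder norms are $O(T^{-2})$, so Assumption 3 holds with the two stated sets.

To bound the density of $X_t$, let $t-j$ be the last time at which the covariates were drawn uniformly, on the cube or on a slab. Such a draw has density at most 10. It was followed by $j$ treated stages, during which $\Gamma$ was applied $i\le j$ times. The density of $X_t$ is therefore at most

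$$10\sum_{j\ge0}M^{-j}\sum_{i=0}^j\eta^{-di}\le10\sum_{j\ge0}(j+1)M^{-j/2}=:C_2.$$

It is at least $1-1/M\ge c_0$ because untreated subjects are redrawn uniformly.

For $t<T$, we have $g_t=K_tg_{t+1}$ on $\Omega\setminus F$. If $C_3$ is large, then $a_T\le1/N$. Hence (A.1) gives

$$N\,\mathrm{KL}(P^0,P^1)\le CNT\,(Ta_1^2h^d+a_T^2)\le C(T^{-2}+T/N)\to0.$$

The separation is at least

$$\frac{a_1}{4}\int U\ge \frac{ch^\beta}{(T\log N)^2}=N^{-\beta/(2\beta+d)-o(1)}.$$

Le Cam's bound completes the proof. ∎
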